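# Learning the Limits of the Data: Bayesian Residual Networks Are Universal OOD Detectors, Fully Connected ReLU Networks Are Not

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian neural networks are often used to flag out-of-distribution (OOD) inputs, on the premise that networks which agree on the training data will disagree elsewhere. For standard ReLU classifiers this premise has lacked a proof, and a growing literature argues that it is false.

We show that its truth depends on the architecture. Take a residual ReLU network with Gaussian weights and a geometric prior on depth. For every input density with bounded support and every informative labeling rule, its epistemic uncertainty vanishes on the data and stays bounded below at any given distance from the support, uniformly in the input. This holds for every posterior tempered by an exponent below one. It holds for the exact posterior if labels are deterministic or realizable, or if predictions are averaged over vanishing neighborhoods. In contrast, on multinomial logistic data, the exact posterior of a fully connected network of any fixed size loses its uncertainty throughout the convex hull of the data. We give one detection problem on which the AUROC tends to 1 for the first model and to 0 for the second.

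## 1 Introduction

A classifier deployed in a safety-critical setting will sooner or later receive an input unlike those it was trained on. The input need not be extreme. A patient may have measurements that are each ordinary but never occur together in the training population. A common safeguard is to average over the networks that explain the training data and raise an alarm when they disagree.

The theory behind this safeguard is mostly discouraging. Hein et al. (2019) proved that a single ReLU network becomes overconfident far from the data. Ulmer and Cinà (2021) showed that, for finitely many networks, the four usual uncertainty metrics level off as one feature grows. They left open how the limiting level depends on the diversity of the networks. Detection depends on exactly that level, compared with the level on the data. D'Angelo and Henning (2021) asked whether the posterior itself yields provably high uncertainty on OOD inputs, and gave evidence that it need not. Li et al. (2025) argued that posterior uncertainty collapses as data accumulate, and that a supervised classifier is the wrong tool for the task.

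We study this question at arbitrary inputs, near or far, as the sample size grows. We make three contributions.

1. **Residual networks of random depth are universally consistent OOD detectors** (Theorem 1). The result rests on an inequality valid for every dataset: at distance $\delta$ from the training inputs, the posterior retains a fraction, depending on $\delta$ but not on the data, of all the predictions it makes elsewhere (Proposition 1).
2. **Fully connected networks fail even under exact inference** (Theorem 2). On logistic data with at least four classes, we compute the limits of the rescaled class variance and mutual information. They are those of logistic regression, whatever the depth and width, and they can rank all OOD inputs as more familiar than the data (Corollary 1).
3. **Neither ingredient of the first result can be dropped.** The failure in Theorem 2 persists under geometric depth priors with a small ratio. Residual networks of any fixed depth can also lose their uncertainty off the support (Proposition 3).

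The successful model contains no density estimator or distance computation, and it never sees an outlier.

## 2 Related Work

Existing guarantees for Bayesian ReLU classifiers concern inputs that tend to infinity while the training set is fixed. Kristiadi et al. (2020) bound the limiting confidence under Gaussian approximations. Kristiadi et al. (2021) obtain uniform limiting predictions by adding a Gaussian process. Other methods build a density or a distance into the model (Meinke and Hein, 2020; Liu et al., 2020; Charpentier et al., 2022) or into the prior (Detommaso et al., 2022). Consistent support estimation from the inputs is classical (Devroye and Wise, 1980), and Fang et al. (2022) study when any OOD detector can be learned. Our question is whether the posterior of an ordinary discriminative network performs this task by itself. We know of no earlier consistency theorem of this kind.

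Both ingredients of our positive result have precedents. Antorán et al. (2020) marginalize over depth and evaluate the resulting uncertainty empirically. Liu et al. (2020) use spectrally normalized residual blocks to preserve distances. Closest in technique are Nagayasu and Watanabe (2023a,b). They observe that units and residual blocks which are inactive on the data have positive prior probability, and use this to bound the Bayesian free energy. We use the same observation to study what those blocks do off the data.

On the negative side, Foong et al. (2020) prove that shallow mean-field and dropout approximations lack uncertainty between clusters of data. Theorem 2 finds this defect in the exact posterior at every depth. Rügamer (2026) studies uncertainty that persists in the weights after the function is identified. Young (2026) constructs priors under which off-support mutual information persists because a latent variable is unidentifiable.

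Our in-distribution arguments adapt methods of Schwartz (1965), Barron (1989), Ghosal et al. (2000) and Walker and Hjort (2001).

## 3 Preliminaries

### 3.1 Notation

Inputs lie in $\mathbb R^D$ and there are $C$ classes, with $2\le C\le D+1$. We set $r=C-1$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, $B(x,\rho)$ for a closed ball, $\phi$ for the ReLU, and $\tilde x=(x,1)$.

Positive constants $K,c$ may change from line to line and never depend on the sample size $n$. Limits of random quantities are in probability as $n\to\infty$. "With high probability" (w.h.p.) means with probability tending to one.

### 3.2 Out-of-Distribution Data

The training pairs $(X_i,Y_i)$ are i.i.d. The input has law $\mu$, and $\eta(x)$ is the vector of conditional class probabilities.

**Definition 1.** The distribution is *admissible* if $\mu$ has a density $w$, its support $\mathcal S$ is a compact subset of $(0,\infty)^D$, and $\eta$ is not $\mu$-almost everywhere constant.

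For bounded features, positivity is only a choice of origin. We fix a cube $\Omega=[\omega_0,\omega_1]^D$, with $\omega_0>0$, that contains $\mathcal S$ in its interior. It is used only in the analysis.

An input is OOD if it lies outside $\mathcal S$. Given a score $U_n$ and an OOD distribution $\nu$, the AUROC is the probability that $U_n(X')>U_n(X)$ for independent $X\sim\mu$ and $X'\sim\nu$, conditional on the training set. Ties count one half.

### 3.3 Networks and Priors

A *fully connected network* of depth $N$ has $N$ hidden layers of width $m\ge r$ and logits
$$f_\theta(x)=W_{N+1}\,\phi\big(\cdots\phi(W_1x+b_1)\cdots\big)+b_{N+1}.$$

A *residual network* of depth $N$ applies $N$ blocks $\mathbb R^D\to\mathbb R^D$ followed by an affine head. Each block has the three-layer form of He et al. (2016), without an output bias:
$$T(z)=\phi\Big(z+W_3\,\phi\big(W_2\,\phi(W_1z+b_1)+b_2\big)\Big).$$
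Its two hidden layers have width $m\ge 2D+2$.

Given $N$, all parameters are independent centered Gaussians. The variance is constant within each matrix or bias vector and is taken from a fixed finite set of positive numbers. All residual blocks have the same law, and the law of the head does not depend on $N$. The depth is either *fixed* or *geometric*, meaning $\Pr(N=j)=(1-q)q^j$ for $j\ge0$ and some $q\in(0,1)$. We call the resulting prior $\Pi$. It does not change with $n$.

Let $p_\theta=\operatorname{softmax}\circ f_\theta$. For $\beta>0$ the posterior is
$$\Pi_n(d\theta)\propto\prod_{i\le n}p_\theta(Y_i\mid X_i)^\beta\,\Pi(d\theta).$$
Its expectation is written $\mathbb E_n$. Exact Bayesian inference is the case $\beta=1$.

### 3.4 Uncertainty Metrics

Let $\bar p_n=\mathbb E_n p_\theta$ and let $\mathbb H$ denote entropy. We use the four metrics of Ulmer and Cinà (2021), dropping a factor $1/C$ from the class variance:
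$$U_n^{\max}=1-\max_y\bar p_n(y\mid x),\qquad U_n^{\rm ent}=\mathbb H[\bar p_n(x)],$$
$$U_n^{\rm var}=\mathbb E_n|p_\theta(x)-\bar p_n(x)|^2,\qquad U_n^{\rm mi}=\mathbb H[\bar p_n(x)]-\mathbb E_n\mathbb H[p_\theta(x)].$$
The last two are the *epistemic* metrics. Pinsker's inequality and the bound $U_n^{\rm var}\le1-|\bar p_n|^2$ give
$$U_n^{\rm ent}\ge U_n^{\rm mi}\ge\tfrac12U_n^{\rm var},\qquad U_n^{\max}\ge\tfrac12U_n^{\rm var}.\tag{1}$$

Let $e_n(x)=\mathbb E_n|p_\theta(x)-\eta(x)|^2$. Entropy is uniformly continuous on the simplex. Hence, if $e_n\to0$ at a point or in $L^1(\mu)$, then in the same sense
$$U_n^{\rm var}\to0,\quad U_n^{\rm mi}\to0,\quad U_n^{\rm ent}\to\mathbb H[\eta],\quad U_n^{\max}\to1-\max_y\eta_y.\tag{2}$$

### 3.5 Additional Definitions

We write
$$d(\theta)^2=\int|p_\theta-\eta|^2d\mu,\qquad \Lambda_n(\theta)=\prod_{i\le n}\frac{p_\theta(Y_i\mid X_i)}{\eta(Y_i\mid X_i)},\qquad Z_n=\int\Lambda_n^\beta\,d\Pi .$$

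Adding a constant to all logits changes nothing. Fix $O\in\mathbb R^{C\times r}$ with orthonormal columns orthogonal to the all-ones vector, and replace $f_\theta$ by $O^\top f_\theta$ from now on. The last layer then has $r$ rows and still has i.i.d. Gaussian entries. We have $p_\theta=\bar\sigma\circ f_\theta$, where $\bar\sigma(u)=\operatorname{softmax}(Ou)$ is a diffeomorphism from $\mathbb R^r$ onto the open simplex.

An *activation pattern* $\Phi$ records which ReLUs have positive input. If the pattern is frozen, every pre-activation becomes affine in $x$. The set $Q_\Phi$ of inputs with pattern $\Phi$ is cut out by the signs of these affine functions, so it is convex. We call it a *polytope*. On it, $f_\theta(x)=A_\Phi\tilde x$, where $A_\Phi=(V_\Phi,a_\Phi)$ is the affine map of the frozen network.

## 4 Persistence of Uncertainty in Residual Networks

The likelihood cannot see a block that is inactive on the training inputs. We show that two such blocks can carry an OOD input to a random place among the data. The first sends it to the origin, and the second scatters it from there.

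**Lemma 1.** *Let $T$ be a block drawn from the prior. There are $K,c>0$, depending only on $\Omega$, $m$ and the variances, such that the following hold.*

*(a) Let $\mathcal Z\subseteq\Omega$, $\delta\in(0,1]$ and $\operatorname{dist}(x,\mathcal Z)\ge\delta$. With probability at least $e^{-K/\delta^2}$, the block fixes every point of $\mathcal Z$ and maps $B(x,c\delta)$ to $0$.*

*(b) For every measurable $\Gamma\ge0$,*
$$\mathbb E\big[\mathbb 1\{T\text{ fixes every point of }\Omega\}\,\Gamma(T(0))\big]\ge c\int_\Omega\Gamma(z)\,dz .$$

*Proof.* Let $R=\max(1,\sup_{z\in\Omega}|z|)$ and define
$$g(z)=\begin{cases}\delta/2-\sum_j|z_j-x_j|,&|x|\le5R,\\ \phi(z\cdot x/|x|)-2R,&|x|>5R.\end{cases}$$
In both cases, for a sufficiently small $c$ independent of $x$ and $\delta$,
$$g(z)\le-2c\delta(1+|z|)\ \text{ on }\mathcal Z,\qquad g(z)\ge2c\delta(1+|z|)\ \text{ on }B(x,c\delta).$$

Choose reference values of $(W_1,b_1,W_2,b_2)$, bounded by $K$, for which every second-layer pre-activation equals $g$. This uses at most $2D$ first-layer units. Let $\mathcal A$ be the event that all these parameters lie within $c'\delta$ of their reference values. It has probability at least $(\delta/K)^K$.

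For small $c'$, on $\mathcal A$ each second-layer pre-activation is within $c\delta(1+|z|)$ of $g(z)$ for all $z$. The second layer therefore vanishes on $\mathcal Z$, where $T(z)=\phi(z)=z$. On $B(x,c\delta)$, each of its units is at least $c\delta(1+|z|)$.

For (a), also require every entry of $W_3$ to be at most $-1/(c\delta)$. This event is independent of $\mathcal A$ and has probability at least $e^{-K/\delta^2}$. On the ball, all inputs to the outer ReLU are then negative.

For (b), take $x=0$, $\mathcal Z=\Omega$ and $\delta=\min(1,\omega_0)$. On $\mathcal A$, the second-layer output $h$ at the origin satisfies $1/K\le|h|\le K$. Given $h$, the vector $W_3h$ is an isotropic Gaussian whose density is bounded below on $\Omega$. When it lies in $\Omega$, it equals $T(0)$. ∎

The geometric distribution is memoryless, so there is always room for two more blocks, however many the data have used.

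**Proposition 1 (OOD inputs inherit all predictions).** *Consider a residual network of geometric depth, any $\beta>0$, and any dataset with inputs in $\Omega$. Let $x$ be at distance at least $\delta\in(0,1]$ from every training input. Then for every measurable $\Gamma\ge0$ on the simplex,*
$$\mathbb E_n\Gamma(p_\theta(x))\ \ge\ e^{-K/\delta^2}\int_\Omega\mathbb E_n\Gamma(p_\theta(z))\,dz .$$
*The constant $K$ depends only on $\Omega$ and the prior. The bound also holds if $p_\theta(x)$ is replaced by an average of $p_\theta$ over a subset of $B(x,c\delta)$.*

*Proof.* The event $N\ge2$ has prior probability $q^2$. Conditional on it, the network is $f=f'\circ T_2\circ T_1$, where the three factors are independent and $f'$ has law $\Pi$.

Restrict to the event that $T_1$ is as in Lemma 1(a), with $\mathcal Z$ the training inputs, and that $T_2$ fixes $\Omega$. Then $f$ and $f'$ agree on the training inputs, so they have the same tempered likelihood $L$. Moreover $f=f'(T_2(0))$ on $B(x,c\delta)$. Taking prior expectations and using Lemma 1(b),
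$$\mathbb E\big[L(f)\,\Gamma(p_f(x))\big]\ \ge\ q^2e^{-K/\delta^2}c\int_\Omega\mathbb E\big[L(f')\,\Gamma(p_{f'}(z))\big]\,dz .$$
Divide by $\mathbb EL(f)=\mathbb EL(f')$ and absorb $q^2c$ into $K$. ∎

It remains to show that uncertainty vanishes on the data. We treat four regimes.

- **(R1)** $\beta<1$, with no further assumption on the labels.
- **(R2)** $\beta=1$, with no further assumption on the labels and with *locally averaged* predictions. That is, we tile $\mathbb R^D$ by cubes of side $\rho_n$, where $\rho_n\to0$ and $n\rho_n^D\to\infty$. In the metrics and in $e_n$, we replace $p_\theta(x)$ by its mean over the cube containing $x$. The posterior is unchanged.
- **(R3)** Any $\beta>0$, with $Y$ an arbitrary measurable function of $X$.
- **(R4)** $\beta=1$, with $\eta=p_{\theta^*}$ on $\mathcal S$ for a residual network $\theta^*$ of width $m$ and any depth.

**Lemma 2.** *For a residual network of geometric depth and any admissible distribution, $\int e_n\,d\mu\to0$ in regimes (R1)–(R3).*

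**Lemma 3.** *Consider either architecture, with fixed or geometric depth, and $\beta\le1$. Suppose $\eta=p_{\theta^*}$ on $\mathcal S$, where the depth of $\theta^*$ has positive prior probability. Set $\varepsilon_n=K n^{-1/2}\log n$ with $K$ large. Then $\Pi_n(d(\theta)>\varepsilon_n)\le n^{-2}$ w.h.p.*

The proofs are in Appendices A.1 and A.2. Lemma 3 covers regime (R4) and is used again in Section 5. We can now state the main result.

> **Theorem 1 (Universal OOD detection).** Consider a residual network of geometric depth, with any $q\in(0,1)$ and any prior variances. Let the distribution be admissible, let one of (R1)–(R4) hold, and let $U_n$ be the class variance or the mutual information. Then
> $$\int U_n\,d\mu\to0 .$$
> Moreover, there is a $K$ such that for every $\delta\in(0,1]$, w.h.p.,
> $$\inf_{x:\ \operatorname{dist}(x,\mathcal S)\ge\delta}U_n(x)\ \ge\ e^{-K/\delta^2}.$$
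> In particular, the AUROC tends to 1 for every $\nu$ with $\nu(\mathcal S)=0$. In regime (R3), all of this holds for the other two metrics as well.

*Proof.* The first claim follows from Lemmas 2 and 3 and from (2). In regime (R3), the last two limits in (2) are also zero.

For the second claim, let $\lambda(dz)=\min(1,w(z))\,dz$. This measure has the same null sets as $\mu$, and $\eta$ is not constant. Hence
$$v_0:=\min_{v\in\mathbb R^C}\int|\eta-v|^2d\lambda>0 .$$
Apply Proposition 1 with $\Gamma(p)=|p-v|^2$ and $v=\bar p_n(x)$. By Jensen's inequality,
$$e^{K/\delta^2}U_n^{\rm var}(x)\ \ge\ \int|\bar p_n-v|^2d\lambda\ \ge\ \frac{v_0}2-\int e_n\,d\mu .$$
In regime (R2), we take $n$ so large that cubes have diameter at most $c\delta$ and those meeting $\mathcal S$ lie in $\Omega$, and we also apply Jensen's inequality within each cube.

The right-hand side does not depend on $x$ and exceeds $v_0/4$ w.h.p. Enlarge $K$ and use (1). The AUROC claim follows from Markov's inequality, because $\nu(\operatorname{dist}(\cdot,\mathcal S)\ge\delta)\to1$ as $\delta\to0$. ∎

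The detector does not need to know $K$. If the threshold is set to the $(1-\alpha)$-quantile of $U_n$ on in-distribution inputs, it tends to zero. Thus at any false alarm rate $\alpha>0$, w.h.p. *every* input at distance $\delta$ from the support is flagged, including adversarially chosen ones.

Proposition 1 uses nothing about the head. It therefore holds when a geometric number of blocks is placed in front of any Bayesian classifier. For $\beta=1$, this lowers the evidence by at most a factor $1-q$. The cumulative predictive log-loss then rises by at most $\log\frac1{1-q}$ on every data sequence.

## 5 Collapse of Uncertainty in Fully Connected Networks

A hyperplane through a hole in the support will usually also cut through the data. Inside a residual block, the resulting bend can be hidden behind an inactive second layer. In a fully connected network it feeds into the units that carry the prediction, and hiding it requires a numerical coincidence. We now bound the probability of that coincidence.

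**Definition 2.** An admissible distribution is *logistic* if:

- $\eta(x)=\bar\sigma(A^*\tilde x)$, where $A^*=(V^*,a^*)$ and $V^*\in\mathbb R^{r\times D}$ has rank $r$;
- the density $w$ is bounded;
- $\mu(B(z,\rho))\ge c\rho^D$ for all $z\in\mathcal S$ and $\rho\le1$.

We extend $\eta$ to $\mathbb R^D$ by the same formula. The support may have holes and several components.

The first lemma says that a good fit determines the affine map on every polytope of appreciable mass.

**Lemma 4.** *Suppose $w$ is bounded. If $f_\theta(x)=A\tilde x$ and $\eta(x)=\bar\sigma(A^*\tilde x)$ on a set of $\mu$-mass at least $t$, then*
$$\min(1,|A-A^*|)\le K\,d(\theta)\,t^{-3/2},$$
*where $K$ depends only on $\mu$ and $A^*$.*

*Proof.* For $u^*$ in a compact set, $|\bar\sigma(u)-\bar\sigma(u^*)|\ge c\min(1,|u-u^*|)$. For $A\ne A^*$, boundedness of the density and support gives
$$\mu\big(|(A-A^*)\tilde x|\le\zeta|A-A^*|\big)\le K\zeta,$$
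since within $\mathcal S$ this set lies in a slab of width $K\zeta$. Taking $\zeta=t/(2K)$ yields $d(\theta)^2\ge ct^3\min(1,|A-A^*|)^2$. ∎

From here through Theorem 2, the network is fully connected, the distribution is logistic and $\beta\le1$. The depth is either fixed, or geometric with $q\le q_0$. Here $q_0>0$ is a sufficiently small constant depending only on $D,C,m$ and the variances. Set
$$k=r(D+1),\qquad s=r-\tfrac14,\qquad \Delta_\Phi=\min(1,|A_\Phi-A^*|),$$
and let $\varepsilon_0$ be one quarter of the minimum of $1$ and the least singular value of $V^*$.

**Lemma 5 (Prior cost of a hidden bend).** *There is a $\kappa\ge1$, depending only on $D,C,m$ and the variances, such that the following hold for all $N$, all patterns $\Phi\ne\Phi'$, all $0<\varepsilon\le\varepsilon'$ and all $t\in(0,1)$:*

*(a) $\Pi(\Delta_\Phi\le\varepsilon\mid N)\le K\varepsilon^k$.*

*(b) $\Pi(\Delta_\Phi\le\varepsilon,\ \Delta_{\Phi'}\le\varepsilon'\mid N)\le K\kappa^N\varepsilon^k(\varepsilon')^{s}$.*

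*(c) If $\varepsilon\le\varepsilon_0$, then $\Pi(\Delta_\Phi\le\varepsilon,\ \mu(Q_\Phi)>1-t,\ \mathcal S\not\subseteq Q_\Phi\mid N)\le K\kappa^N\varepsilon^kt^{1/D}$.*

*The constant $K$ does not depend on $N$.*

The proof is in Appendix A.3. Part (b) is the key estimate. Making a second pattern compute the same map costs almost $r$ additional powers of the precision, at every depth.

Let $\mathcal E$ be the event that some polytope $Q_\Phi$ contains $\mathcal S$ and that its map $A=A_\Phi$ satisfies $|A-A^*|\le\varepsilon_0$. On $\mathcal E$ the network is a logistic regression. Let $\hat A$ be the maximum likelihood estimate in that model, and define
$$F(x)=O^\top\big(\operatorname{diag}\eta(x)-\eta(x)\eta(x)^\top\big)O .$$
Let $\Xi$ be the Gaussian $r\times(D+1)$ matrix with density proportional to
$$\exp\Big(-\tfrac12\int(\Xi\tilde z)^\top F(z)\,(\Xi\tilde z)\,\mu(dz)\Big),$$
and let $\Sigma(x)$ be the covariance of $\Xi\tilde x$.

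**Lemma 6.** *W.h.p., $Z_n\ge cn^{-k/2}$. Under $\Pi_n(\,\cdot\mid\mathcal E)$, all moments of $\sqrt n(A-\hat A)$ converge to those of $\beta^{-1/2}\Xi$.*

This is a Laplace approximation, proved in Appendix A.4. Together, the lemmas show that the posterior removes all bends between the data.

**Proposition 2.** *We have $\Pi_n(\mathcal E^c)=O_P(n^{-c})$. For every $x$ in the interior of the convex hull of $\mathcal S$,*
$$\Pi_n\big(|p_\theta(x)-\eta(x)|>K\varepsilon_n\big)=O_P\big(n^{-2}+n^{-s/2}\log^{k+s}n\big).$$

*Proof.* Since $m\ge r$, the function $\eta$ is realizable on $\mathcal S$ at every depth, using large biases to keep units active. By Lemma 3, the set $\mathcal G=\{d(\theta)\le\varepsilon_n\}$ has posterior mass at least $1-n^{-2}$ w.h.p. For $t\le1/2$, define two subsets of $\mathcal G$:

- $\mathcal B(t)$, where every polytope has mass at most $1-t$;
- $\mathcal B'(t)$, where some polytope has mass above $1-t$ but does not contain $\mathcal S$.

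By Lemma 4, $\mathcal G\subseteq\mathcal B(t)\cup\mathcal B'(t)\cup\mathcal E$ for large $n$.

There are $M=2^{mN}$ patterns. On $\mathcal B(t)$, the heaviest polytope has mass at least $1/M$, and another has mass at least $t/M$. We apply Lemmas 4 and 5(b), sum over pairs of patterns, and average over $N$. All factors that depend on $N$ are exponential, with bases depending only on $D,C,m$ and the variances. The average is therefore finite for small $q_0$. Using Lemma 5(c) in the same way, we obtain
$$\Pi(\mathcal B(t))\le K\varepsilon_n^k(\varepsilon_nt^{-3/2})^s,\qquad \Pi(\mathcal B'(t))\le K\varepsilon_n^kt^{1/D}.$$

Because $\mathbb E\Lambda_n^\beta\le1$, Markov's inequality and Lemma 6 give $\Pi_n(\mathcal B)=O_P(n^{k/2}\Pi(\mathcal B))$ for any non-random sequence of sets $\mathcal B$. Choosing $t=n^{-1/6}$ proves the first claim.

For the second claim, choose $\rho\le1$ such that $B(x,2\rho)$ lies in the convex hull. A convex set that misses $x$ lies in a half-space $\{z:u\cdot z\le u\cdot x\}$ with $|u|=1$. Some $z_0\in\mathcal S$ has $u\cdot z_0\ge u\cdot x+2\rho$, so the convex set also misses $B(z_0,\rho)$. Hence every polytope of mass above $1-\tau$ contains $x$, where $\tau=\min(1/2,c\rho^D)$.

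On $\mathcal G\setminus\mathcal B(\tau)$ such a polytope exists, and Lemma 4 gives $|p_\theta(x)-\eta(x)|\le K\varepsilon_n$. The bound on $\mathcal B(\tau)$ completes the proof. ∎

> **Theorem 2 (Collapse on the convex hull).** Consider logistic data, $\beta\le1$, and a fully connected network of any width $m\ge C-1$, whose depth is fixed or geometric with $q\le q_0$. Let $x$ be any interior point of the convex hull of $\mathcal S$, whether or not it is OOD.
>
> 1. All four limits in (2) hold at $x$. In particular, both epistemic metrics tend to zero.
> 2. If $C\ge4$, then
> $$\beta n\,U_n^{\rm var}(x)\to\operatorname{tr}\big(F(x)^2\Sigma(x)\big),\qquad \beta n\,U_n^{\rm mi}(x)\to\tfrac12\operatorname{tr}\big(F(x)\Sigma(x)\big).$$
>
> None of these limits depends on the depth, the width or the prior variances.

*Proof.* Proposition 2 gives $e_n(x)\to0$, which proves part 1.

For part 2, let $\hat p=\bar\sigma(\hat A\tilde x)$ and $\xi=\sqrt n\,(p_\theta(x)-\hat p)$. Then $|\xi|^2\le2n$ and $|\hat p-\eta(x)|=O_P(n^{-1/2})$. Since $r\ge3$, we have $s/2>1$, so Proposition 2 gives
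$$\mathbb E_n\big[|\xi|^2\mathbb 1_{\mathcal E^c}\big]\le O_P(\log^2n)\,\Pi_n(\mathcal E^c)+2n\,\Pi_n\big(|p_\theta(x)-\eta(x)|>K\varepsilon_n\big)\to0 .$$

On $\mathcal E$, convexity of the polytope gives $p_\theta(x)=\bar\sigma(A\tilde x)$. The map $\bar\sigma$ has bounded first and second derivatives, and its Jacobian at $A^*\tilde x$ is $OF$, where $F=F(x)$. With $\Sigma=\Sigma(x)$, Lemma 6 therefore yields
$$\mathbb E_n\xi\to0,\qquad \mathbb E_n\xi\xi^\top\to\beta^{-1}OF\Sigma FO^\top,\qquad n^{-1/2}\,\mathbb E_n|\xi|^3\to0 .$$
Taking the trace gives the limit of the variance.

W.h.p., $\hat p$ is bounded away from the boundary of the simplex. The second-order Taylor expansion of $\mathbb H$ at $\hat p$ then has remainder at most $K|p-\hat p|^3$ on the whole simplex. Hence
$$nU_n^{\rm mi}(x)=\tfrac12\sum_y\operatorname{Var}_n(\xi_y)/\hat p_y+o_P(1).$$
The identity $(OF)^\top\operatorname{diag}(\eta(x))^{-1}OF=F$ gives the stated limit. ∎

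Thus a prior on depth does not suffice for Theorem 1. Residual blocks alone do not suffice either, because the data can use up all of them.

**Proposition 3.** *Consider a residual network of any fixed depth and width, and $\beta\le1$. There are an admissible distribution, realizable by this network, and an open ball disjoint from its support, on which both epistemic metrics tend to zero.*

The proof is in Appendix A.5.

## 6 A Synthetic Example

We compare the two architectures on one problem. Fix a full-rank logistic model with $4\le C\le D+1$ and a point $x_0\in(0,\infty)^D$. Let $\mu$ be uniform on the shell $\rho\le|x-x_0|\le2\rho$. Let $\nu$ be any distribution on the central ball $B(x_0,\rho/2)$.

**Corollary 1.** *For all sufficiently small $\rho$, depending only on $A^*$ and $x_0$, the following hold for the exact posterior and both epistemic metrics.*

- *The AUROC tends to 1 for every residual network of geometric depth.*
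- *The AUROC tends to 0 for every fully connected network covered by Theorem 2.*

*Proof.* The first claim is Theorem 1 in regime (R4), with $\theta^*$ of depth zero.

For the second, write $x=x_0+\rho u$, and let $v$ be the variance of one coordinate of $u$ under $\mu$. This number does not depend on $\rho$. As $\rho\to0$, uniformly in $|u|\le2$,
$$F(x)\to F_0:=F(x_0),\qquad \Sigma(x)\to(1+|u|^2/v)\,F_0^{-1}.$$
The two limits in Theorem 2 thus approach $(1+|u|^2/v)\operatorname{tr}F_0$ and $(1+|u|^2/v)\,r/2$. For small $\rho$, the maximum of each limit on the central ball is strictly below its minimum on the shell.

So for $\mu\otimes\nu$-almost every pair $(x,x')$, we have $U_n(x')<U_n(x)$ w.h.p. By Fubini's theorem and dominated convergence, the expected AUROC tends to zero. ∎

The two models can share the same width, prior variance and distribution of depth, and both learn the labels consistently. Yet the fully connected network is most certain in the region where it has seen no data.

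## 7 Discussion

The piecewise affine form of ReLU networks does not by itself prevent OOD detection. Uncertainty may level off far from the data, as Ulmer and Cinà (2021) showed. Under the posterior of Theorem 1, its level there stays bounded below while the level on the data falls to zero. Since that lower bound does not shrink with $n$, neither does the Monte Carlo accuracy needed to see it at a given input. Theorem 2 shows, in the other direction, that more accurate inference cannot repair an unsuitable architecture.

The results have several limits.

- The constants deteriorate quickly with dimension and width. Theorem 1 is a consistency theorem and does not give practical sample sizes.
- Inputs must have a density, and OOD means outside its support. Data concentrated on a lower-dimensional set are not covered.
- We analyze exact and tempered posteriors at fixed width. We make no claim about variational approximations, trained ensembles or widths that grow with $n$.
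- With arbitrary label noise and $\beta=1$, we use local averaging. We do not know whether it is necessary.
- For fully connected networks with two or three classes, we prove collapse but do not determine the limiting ranking.

The most useful next step may be an inference method that preserves Proposition 1. The blocks responsible for detection receive no gradient from the training loss, so such a method must keep them close to their conditional prior rather than prune them.

## A Additional Proofs

We use two elementary facts. Changing the logits by $\zeta$ in norm changes each log-probability by at most $2\zeta$. Also, since $(p-p')^2\le4(\sqrt p-\sqrt{p'})^2$ on $[0,1]$,
$$\mathbb E\Lambda_n(\theta)^{1/2}\le e^{-nd(\theta)^2/8}.\tag{3}$$

### A.1 Proof of Lemma 2

**Approximation.** Let $\mathrm{KL}(\theta)=\int\mathrm{KL}(\eta\,\|\,p_\theta)\,d\mu$. We first show that $\Pi(\mathrm{KL}<\varepsilon)>0$ for every $\varepsilon>0$. At fixed depth, $\mathrm{KL}$ is continuous and the prior has full support. It is therefore enough to construct one such network. The construction is in the spirit of Lin and Jegelka (2018).

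Average $\eta$ with respect to $\mu$ over the cubes of a fine dyadic partition of $\Omega$, and mix in a small amount of the uniform distribution. By martingale convergence and continuity of entropy, this gives positive probability vectors, constant on each cube, with mean divergence from $\eta$ below $\varepsilon$.

Because $r\le D$, some affine head maps the interior of $\Omega$ onto a set containing all their logits. Let $v_j$ be the cube centers. Choose interior points $z_j$, distinct from each other and from all centers, whose images under the head are so close to these logits that the divergence stays below $\varepsilon$. We now use two kinds of blocks.

1. For each coordinate and each grid interval, one block maps the interval to its midpoint, apart from end strips of width $\zeta$ on which it interpolates linearly. It is the identity outside the interval. This needs four units in each hidden layer.
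2. For each $j$, one block computes
$$z\mapsto z+(z_j-v_j)\,\phi\Big(1-\rho^{-1}\sum_i|z_i-v_{j,i}|\Big).$$
For small $\rho$, it moves $v_j$ to $z_j$, fixes the other centers and targets, and maps $\Omega$ into itself.

Outside the strips, the composition sends the $j$th cube to $z_j$. On the strips, the logits stay in the image of $\Omega$ under the head, which is bounded independently of $\zeta$. The mass of the strips tends to zero with $\zeta$, so $\mathrm{KL}<\varepsilon$ for small $\zeta$.

**Evidence.** Let $\Pi'$ be the prior conditioned on $\{\mathrm{KL}<\varepsilon\}$. Jensen's inequality gives
$$\log Z_n\ge\log\Pi(\mathrm{KL}<\varepsilon)+\beta\int\log\Lambda_n\,d\Pi'.$$
The integral is a sum of $n$ i.i.d. integrable variables with mean above $-\varepsilon$. Since $\varepsilon$ is arbitrary, $Z_n\ge e^{-\varepsilon n}$ w.h.p. for every $\varepsilon>0$. Consequently, a set has vanishing posterior mass whenever the integral of $\Lambda_n^\beta$ over it is exponentially small w.h.p.

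**Regimes (R1) and (R3).** The function $t\mapsto\log\mathbb E\Lambda_n^t$ is convex and is nonpositive at $t=0$ and $t=1$. For $\beta<1$, inequality (3) therefore implies $\mathbb E\Lambda_n^\beta\le e^{-cnd(\theta)^2}$. With deterministic labels we have $\Lambda_n\le1$, so the same bound holds for $\beta\ge1$. Markov's inequality gives $\Pi_n(d>\varepsilon)\to0$ for every $\varepsilon>0$. Hence $\int e_n\,d\mu=\mathbb E_nd^2\to0$.

**Regime (R2).** The number $J$ of cubes meeting $\mathcal S$ is $o(n)$. Let $\pi_\theta$ be the law of the pair (cube, label) when $X\sim\mu$ and $Y\sim p_\theta(X)$. Let $\pi_*$ be its true law and $\hat\pi$ its empirical law.

Under any sampling distribution, Hoeffding's inequality and a union bound show that $\hat\pi$ is more than $\varepsilon$ from its mean in $\ell^1$ with probability at most $2^{CJ}e^{-n\varepsilon^2/2}$. Thus $\|\hat\pi-\pi_*\|_1\le\varepsilon$ w.h.p. If $\|\pi_\theta-\pi_*\|_1>2\varepsilon$, a change of measure gives
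$$\mathbb E\big[\Lambda_n(\theta)\,\mathbb 1\{\|\hat\pi-\pi_*\|_1\le\varepsilon\}\big]\le2^{CJ}e^{-n\varepsilon^2/2}.$$
It follows that $\mathbb E_n\|\pi_\theta-\pi_*\|_1\to0$.

Let $P$ denote Lebesgue averaging over the cubes. It is a contraction in $L^1$, and $(Pw)(Pp_\theta)=P((Pw)p_\theta)$. Therefore
$$\|w\,Pp_\theta-w\eta\|_{L^1}\le2\|w-Pw\|_{L^1}+\|\pi_\theta-\pi_*\|_1+\|P(w\eta)-w\eta\|_{L^1}.$$
The first and last terms tend to zero because $\rho_n\to0$. Taking posterior expectations proves the claim. ∎

### A.2 Proof of Lemma 3

Consider a layer, block or head with parameters $\vartheta$, and let $\ell=K(1+|\vartheta|)^3\le e^{K(1+|\vartheta|^2)}$. It increases $1+|z|$ by at most a factor $\ell$. It is $\ell$-Lipschitz in $z$ and locally $\ell(1+|z|)$-Lipschitz in $\vartheta$. Multiplying these bounds, networks of equal depth $N$ with $|\theta|,|\theta'|\le R$ satisfy
$$\sup_{\mathcal S}|f_\theta-f_{\theta'}|\le e^{K(1+N+R^2)}|\theta-\theta'|.\tag{4}$$

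On the ball of radius $1/n$ around $\theta^*$ we thus have $\Lambda_n\ge e^{-K}$. Hence $Z_n\ge n^{-K_0}$ for large $n$.

Let $\Theta_n=\{N\le K_1\log n,\ |\theta|^2\le K_2\log n\}$. Geometric and chi-squared tail bounds give $\Pi(\Theta_n^c)\le n^{-K_0-4}$ for suitable $K_1,K_2$. Since $\mathbb E\Lambda_n^\beta\le1$, we obtain $\Pi_n(\Theta_n^c)\le n^{-3}$ w.h.p.

By (4), the set $\Theta_n\cap\{d>\varepsilon_n\}$ contains a net of at most $e^{K_3\log^2n}$ points that approximates all its logit functions within $1/n$ on $\mathcal S$. The constant $K_3$ does not depend on $\varepsilon_n$. By (3), each net point satisfies
$$\Pr\big(\Lambda_n>e^{-\log^2n}\big)\le\exp\big(\tfrac12\log^2n-n\varepsilon_n^2/8\big).$$
Choose the constant in $\varepsilon_n$ large enough for a union bound. Then w.h.p. $\Lambda_n\le e^{2-\log^2n}$ on the whole set, so its posterior mass is at most $n^{-3}$ for large $n$. ∎

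### A.3 Proof of Lemma 5

Write $\Phi_l$ for the diagonal activation matrix of layer $l$. Then
$$V_\Phi=GW_1,\qquad G=W_{N+1}\Phi_NW_N\cdots W_2\Phi_1,$$
with $G=I$ if $N=0$. Define $G'$ in the same way from $\Phi'$.

We may assume $\varepsilon,\varepsilon'\le\varepsilon_0$. For larger values, (a) is trivial and (b) follows from (a). The events are then empty unless each pattern has at least $r$ active units in every layer, because the corresponding slope must have rank $r$. We assume this too, so $G$ has rank $r$ almost surely.

The output bias enters $a_\Phi$ additively and affects neither slopes nor polytopes. Integrating it first contributes a factor $K\varepsilon^r$ to each bound. It remains to treat the slopes and the hidden biases.

**Part (a).** Fix any matrix $G$ with $r$ rows and singular values $g_1,\dots,g_r>0$. If the entries of $W_1$ have variance $\sigma^2$, then $GW_1$ has density
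$$\gamma_G(V)=(2\pi\sigma^2)^{-rD/2}\Big(\prod_ig_i^{-D}\Big)\exp\Big(-\frac{\operatorname{tr}((GG^\top)^{-1}VV^\top)}{2\sigma^2}\Big).$$
For $|V-V^*|\le2\varepsilon_0$ we have $VV^\top\succeq cI$, so $\gamma_G(V)\le K\prod_ig_i^{-D}e^{-c/g_i^2}$. With $G^+$ the pseudoinverse, it follows that
$$(1+\|G^+\|)\,\gamma_G(V)\le K\quad\text{uniformly in }G.\tag{5}$$
If $G$ has rank below $r$, then $GW_1$ never lies in this neighborhood of $V^*$. Integrating (5) over a ball of radius $\varepsilon$ gives $K\varepsilon^{rD}$, which proves (a).

**Part (b).** Let $H=G-G'$. We first bound $\|H\|$ from below. Let $l$ be the last layer where the patterns differ. Set $B=W_l\Phi_{l-1}\cdots W_2\Phi_1$, with $B=I$ if $l=1$, and define $B'$ likewise. Then
$$H=W_{N+1}\Phi_N\cdots\Phi_{l+1}W_{l+1}\,Y,\qquad Y=\Phi_lB-\Phi_l'B'.$$

A unit on which $\Phi_l$ and $\Phi_l'$ differ gives a row of $Y$ that equals, up to sign, a row of $B$ or of $B'$. By rotational invariance, the norm of this row is a product of $l-1$ independent scaled chi variables. Choose a unit vector $u$, depending only on $Y$, with $|Yu|=\|Y\|$. Then $|Hu|/\|Y\|$ is a product of $N+1-l$ further independent scaled chi variables.

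Thus $\|H\|$ is at least a product of $N$ independent scaled chi variables, each with at least $r$ degrees of freedom. Each has finite negative moments of every order below $r$. Since $s<r$ and $\|G\|\le\prod_{j\ge2}\|W_j\|$, Hölder's inequality gives
$$\mathbb E\big[(1+\|G\|)^s\|H\|^{-s}\big]\le\kappa^N.\tag{6}$$

Now condition on $W_2,\dots,W_{N+1}$. Let $h$ be a top right singular vector of $H$. The event in (b) implies $\|HW_1\|\le2\varepsilon'$, and hence
$$|h^\top W_1|\le\zeta:=2\varepsilon'/\|H\|.$$
This has probability at most $\min(1,K\zeta^D)$. Decompose
$$GW_1=Gh\,(h^\top W_1)+G(I-hh^\top)W_1 .$$
The two terms are independent.

If $\|G\|\zeta\le\varepsilon_0$, the first term has norm at most $\varepsilon_0$ on the event. The second must then fall in a given ball of radius $\varepsilon$ that lies within $2\varepsilon_0$ of $V^*$. Applying (5) to $G(I-hh^\top)$ bounds the joint probability by $K\varepsilon^{rD}\min(1,K\zeta^D)$.

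If $\|G\|\zeta>\varepsilon_0$, we use the bound $K\varepsilon^{rD}$ from part (a). Since $s\le D$, in both cases the probability is at most
$$K\varepsilon^{rD}\big((1+\|G\|)\,\zeta\big)^s .$$
Averaging with (6) proves (b).

**Part (c).** Let $\rho=(t/c)^{1/D}$, with $c$ from Definition 2. If $\rho>1$, part (a) suffices. Otherwise every ball $B(z,\rho)$ with $z\in\mathcal S$ has mass at least $t$, so on the event in (c) it meets $Q_\Phi$.

Since $\mathcal S\not\subseteq Q_\Phi$, the frozen pre-activation $g$ of some unit has the wrong sign somewhere on $\mathcal S$. Let $v$ be the gradient of $g$. If the unit is active in $\Phi$, then $\min_{\mathcal S}g\in[-|v|\rho,0]$. If it is inactive, then $\max_{\mathcal S}g\in(0,|v|\rho]$. Given the other parameters, this confines the unit's bias to an interval of probability at most $K|v|\rho$. Also,
$$|v|\le\|W_1\|\prod_{j=2}^N(1+\|W_j\|).$$

Conditional on the later weights and on $GW_1=V$, the first layer has the law of
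$$G^+V+(I-G^+G)\widetilde W,\tag{7}$$
where $\widetilde W$ is an independent copy of $W_1$. By (5),
$$\mathbb E\big[\|W_1\|\,\mathbb 1\{|GW_1-V^*|\le\varepsilon\}\ \big|\ W_2,\dots,W_{N+1}\big]\le K\varepsilon^{rD}.$$
Averaging over the later weights and summing over the $mN$ units proves (c). ∎

### A.4 Proof of Lemma 6

We first show that the prior law of $A$, restricted to $\mathcal E$, has a bounded density $\psi$ that is continuous and positive at $A^*$.

Fix $N$ and a pattern $\Phi$ with at least $r$ active units per layer. Let $\gamma$ be the density of the output bias, and let $a'=a_\Phi-b_{N+1}$. This vector involves neither $W_1$ nor $b_{N+1}$. The contribution of $(N,\Phi)$ to the density is
$$\psi_{N,\Phi}(V,a)=\mathbb E\big[\gamma_G(V)\,\gamma(a-a')\,\mathbb 1\{\mathcal S\subseteq Q_\Phi\}\big],$$
where $W_1$ is replaced by (7). By (5), the integrand is at most $K$.

At $V=V^*$, almost surely no frozen pre-activation has minimum or maximum exactly zero on $\mathcal S$, because its own bias has a density. The indicator is then locally constant in $V$. Dominated convergence gives continuity at $A^*$.

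The sum over $(N,\Phi)$, weighted by the depth prior, converges uniformly because $\mathbb E\,2^{mN}<\infty$. Positivity follows from the pattern with all units active, since sufficiently large hidden biases give $\mathcal S\subseteq Q_\Phi$.

On $\mathcal E$, the likelihood ratio is that of logistic regression, which we write $\Lambda_n(A)$. This model is smooth, its log-likelihood is concave, and its Fisher information is positive definite. Hence $\hat A$ exists w.h.p. and $|\hat A-A^*|=O_P(n^{-1/2})$ (van der Vaart, 1998, Chapter 5). By the uniform law of large numbers, $-n^{-1}\nabla^2\log\Lambda_n$ converges to the Fisher information uniformly on $|A-A^*|\le\varepsilon_0$.

Substitute $A=\hat A+u/\sqrt n$ and consider
$$u\mapsto\big(\Lambda_n(A)/\Lambda_n(\hat A)\big)^\beta\,\psi(A).$$
W.h.p. this function is bounded by $Ke^{-c|u|^2}$. It converges, uniformly on compact sets, to a positive multiple of the density of $\beta^{-1/2}\Xi$. This proves convergence of all moments. Finally, $\Lambda_n(\hat A)\ge\Lambda_n(A^*)=1$, so w.h.p.
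$$Z_n\ge\int_{\mathcal E}\Lambda_n^\beta\,d\Pi\ge cn^{-k/2}.\qquad∎$$

### A.5 Proof of Proposition 3

Call an affine map a *piece* of $\theta$ if it agrees with $f_\theta$ on a nonempty open subset of $(0,\infty)^D$. The number of distinct pieces is at most the number $M$ of activation patterns. Choose $\theta^*$ with the largest possible number of pieces, $A_1,\dots,A_J$. If $J=1$, choose it non-constant.

Pick closed balls $B_j\subset(0,\infty)^D$ on which $f_{\theta^*}(x)=A_j\tilde x$. Choose $B_1$ so that $A_1\tilde x\ne A_j\tilde x$ for all $x\in B_1$ and $j\ne1$. In particular, $B_1$ is disjoint from the other balls. Let $\mu$ be uniform on $\bigcup_jB_j$ after removing from $B_1$ the concentric open ball of half its radius. Set $\eta=p_{\theta^*}$. This distribution is admissible.

Suppose $d(\theta)$ is small. For each $j$, some polytope of $\theta$ meets $B_j$ in mass at least $\mu(B_j)/M$. By Lemma 4, $\theta$ has a piece $A_j'$ with $|A_j'-A_j|\le Kd(\theta)$. These $J$ pieces are distinct, so by maximality $\theta$ has no others.

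By continuity, $f_\theta$ agrees with one of them at every point of $B_1$. For small $d(\theta)$, the first piece differs from each of the others at every point of $B_1$. Since $B_1$ is connected and the first piece is used somewhere in it, $f_\theta(x)=A_1'\tilde x$ on all of $B_1$.

Thus $|p_\theta-\eta|\le Kd(\theta)$ on the removed ball whenever $d(\theta)$ is small. Lemma 3 gives $e_n\to0$ there, and (2) completes the proof. ∎
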